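# Csiszár's Cutoff Rates for Composite Classical and Quantum Hypotheses with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Alajaji, Chen and Rached expressed Csiszár's β-cutoff rates for testing between two classical sources with memory as Rényi divergence rates of order α = 1/(1−β). Their reverse formula assumes a regular large deviation spectrum and is limited to β < β_max, the threshold at which the divergence rate becomes infinite.

We determine both cutoff rates for arbitrary sequences of sets of classical or quantum states, allowing randomized tests. Divergences are minimized over the convex hulls of the sets. For β < 0, the forward cutoff rate is the lim inf Rényi divergence rate. For a simple null hypothesis, an arbitrary alternative and 0 < β < β_max, the reverse cutoff rate is the sandwiched Rényi divergence rate, provided this rate exists at orders accumulating at α. No condition on the spectrum is needed. For arbitrary sets and every 0 < β < 1, we give exact formulas for the correct exponent and the reverse cutoff rate in terms of Rényi divergence rates against a slightly contaminated alternative.

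An example shows that, in the setting of the generalized Stein lemma, the correct exponent can be nonconvex and so differ from the regularized Hoeffding anti-divergence. We also treat the coding cutoff rates of finite-alphabet channels with memory.

**Index Terms:** Composite hypothesis testing, error and correct exponents, forward and reverse β-cutoff rates, Rényi divergence rate, quantum states, sources and channels with memory.

## 1 Introduction

In [7], Csiszár gave the Rényi divergence an operational meaning through the best linear lower bounds of slope β on the exponents of hypothesis testing. For β < 0 the bound is on the type 1 error exponent, and its intercept with the rate axis is the forward β-cutoff rate. For 0 < β < 1 the bound is on the correct (strong converse) exponent, and the intercept is the reverse β-cutoff rate. For independent and identically distributed (i.i.d.) observations, both equal the divergence of order 1/(1−β).

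Alajaji, Chen and Rached [1] carried this over to two classical sources with memory, using Han's formulas [12]. Their forward formula is unconditional. Their reverse formula [1, Theorem 2] holds for 0 < β < β_max. It assumes that the large deviation spectrum exists as a limit, is convex, and meets the line of slope −1 through the origin. (We follow the manuscript version of [1]. As we recall it, the journal version retains only the existence of the limit.)

For quantum i.i.d. states the cutoff rates were found in [23], [24], with infinite-dimensional extensions of the reverse formula in [16], [19], [22]. For general sequences of simple hypotheses, Nagaoka and Hayashi [26] expressed the exponents through information spectra, and Mosonyi and Ogawa [25] obtained a Rényi formula for the correct exponent under differentiability or factorization assumptions.

Special composite alternatives were treated in, for example, [14]. The closest general work is that of Fang and Hayashi [10], in finite dimension. They determine the error exponent for compact convex sets that are stable under tensor products. They also bound the correct exponent below by the regularized Hoeffding anti-divergence, and prove equality for a simple null hypothesis under additional assumptions. A related question of theirs about the error exponent was answered negatively in [21].

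We extend both formulas of [1] to composite hypotheses, classical or quantum, with no stability or dimension assumption. Theorem 1 gives the forward formula. Our main results concern the reverse rate.

- For a simple null hypothesis and β < β_max, Theorem 2 replaces the spectrum conditions by the existence of the divergence rate near the order in question. That existence is already part of the conclusion of [1, Theorem 2]. If the correct exponent is defined by a lower limit, even this assumption is unnecessary.
- Theorem 3 gives exact formulas for all hypotheses and all 0 < β < 1.
- Corollary 1 identifies the regularized sandwiched divergence as a cutoff rate in the setting of the generalized quantum Stein lemma [6], [15], [20]. Example 1 shows that the anti-divergence formula can fail in that setting.

The main tool is a finite-blocklength inequality (Lemma 2). It produces a single alternative that is nearly least favorable for the cutoff rate.

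Section 2 sets up the problem, and Section 3 treats the forward rate. Section 4 introduces the correct exponent. Section 5 proves the reverse formulas, and Section 6 gives examples that show their limits. Section 7 takes up the channel coding question raised at the end of [1], and Section 8 concludes.

## 2 Composite Hypothesis Testing and the Error Exponent

At each blocklength $n$, a *state* is either a probability density with respect to a fixed σ-finite measure on an arbitrary alphabet, or a density operator on a separable Hilbert space. In the first case $\operatorname{Tr}$ denotes the integral. We write $\|\cdot\|_p$ for the $L^p$ or Schatten norm. A *test* is a function or operator $0\le T\le I$, and $\rho(T)=\operatorname{Tr}\rho T$. Logarithms are natural, and $\alpha=1/(1-\beta)$ throughout.

The null and alternative hypotheses are nonempty sets of states $\mathcal A_n$ and $\mathcal B_n$, with no relation assumed between different $n$. The type 1 and type 2 error probabilities are
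$$\mu_n(T)=\sup_{\rho\in\mathcal A_n}\rho(I-T),\qquad \lambda_n(T)=\sup_{\sigma\in\mathcal B_n}\sigma(T).$$
Passing to convex hulls changes neither quantity. **From now on both sets are replaced by their convex hulls.**

We use the divergences
$$D_\alpha(\rho\|\sigma)=\begin{cases}\dfrac1{\alpha-1}\log\operatorname{Tr}\rho^\alpha\sigma^{1-\alpha},&0<\alpha<1,\\[2mm] \dfrac2\beta\log\inf\{\|z\|_{2\alpha}:\rho^{1/2}=\sigma^{\beta/2}z\},&\alpha>1,\end{cases}$$
where $\inf\emptyset=\infty$. The first is the Petz divergence. The second is the sandwiched divergence $\frac1{\alpha-1}\log\operatorname{Tr}(\sigma^{-\beta/2}\rho\,\sigma^{-\beta/2})^\alpha$, in a form valid in infinite dimension (cf. [22]). For densities both are the Rényi divergence. The infimum over $\rho\in\mathcal A_n$ and $\sigma\in\mathcal B_n$ is denoted by $D_\alpha(\mathcal A_n\|\mathcal B_n)$.

**Definition 1.** For $E>0$, the error exponent $D_e(E)$ is the supremum of $\liminf_n-\frac1n\log\mu_n(T_n)$ over sequences of tests with $\liminf_n-\frac1n\log\lambda_n(T_n)\ge E$.

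**Proposition 1** ([3], [27]; see [18] for infinite dimension). *For any states $\rho,\sigma$ there are probability densities $p,q$ such that, for all $0<\alpha<1$ and $t>0$, we have $\int p^\alpha q^{1-\alpha}=\operatorname{Tr}\rho^\alpha\sigma^{1-\alpha}$ and*
$$\frac12\int\min(p,tq)\le\min_T\{\rho(I-T)+t\sigma(T)\}\le t^{1-\alpha}\operatorname{Tr}\rho^\alpha\sigma^{1-\alpha}.$$

We also need the standard reduction to pairs of states (cf. [10]).

**Lemma 1.** *Fix $u,v\in\mathbb R$. If every pair $(\rho,\sigma)\in\mathcal A_n\times\mathcal B_n$ admits a test with $\rho(T)\ge u$ and $\sigma(T)\le v$, then one test serves all pairs.*

**Proof:** The tests form a weak\* compact convex set. The maps
$$T\mapsto t(\rho(T)-u)+(1-t)(v-\sigma(T)),\qquad t\in[0,1],\ \rho\in\mathcal A_n,\ \sigma\in\mathcal B_n,$$
form a convex set of continuous affine functions, each with a nonnegative maximum. By the minimax theorem, some test makes all of them nonnegative. ∎

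## 3 Forward β-Cutoff Rate Between Composite Hypotheses

**Definition 2** [7]. For $\beta<0$, the forward cutoff rate $R_0^{(f)}(\beta)$ is the supremum of all $R_0\ge0$ such that $D_e(E)\ge\beta(E-R_0)$ for every $E>0$.

**Theorem 1 (Forward β-cutoff rate formula).** *For arbitrary hypotheses and $\beta<0$,*
$$R_0^{(f)}(\beta)=\liminf_{n\to\infty}\frac1nD_\alpha(\mathcal A_n\|\mathcal B_n).$$

**Proof:**

*1. Forward part.* Let $R$ be smaller than the right side. Fix $E>0$ and set $a=(E-(1-\alpha)R)/\alpha$. For large $n$, Proposition 1 gives each pair a test with
$$\rho(I-T)+e^{na}\sigma(T)\le e^{-n(1-\alpha)(R-a)}.$$
This test has $\rho(I-T)\le e^{-n\beta(E-R)}$ and $\sigma(T)\le e^{-nE}$. By Lemma 1, $D_e(E)\ge\beta(E-R)$.

*2. Converse part.* Let $R$ exceed the right side. Along a subsequence there are pairs with $\operatorname{Tr}\rho_n^\alpha\sigma_n^{1-\alpha}\ge e^{-n(1-\alpha)R}$. Take $p_n,q_n$ from Proposition 1 and put
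$$m_n(a)=\int\min(p_n,e^{na}q_n)\le\min(1,e^{na}).$$
The scalar identity $p^\alpha q^{1-\alpha}=\alpha(1-\alpha)\int_0^\infty\min(p,tq)\,t^{\alpha-2}\,dt$ gives
$$\operatorname{Tr}\rho_n^\alpha\sigma_n^{1-\alpha}=n\alpha(1-\alpha)\int_{\mathbb R}e^{-n(1-\alpha)a}m_n(a)\,da.$$
The range $|a|>M$ contributes at most $e^{-nM\min(\alpha,1-\alpha)}$. Choose $M$ with $M\min(\alpha,1-\alpha)>(1-\alpha)R$. For large $n$ in the subsequence, some $a_n\in[-M,M]$ then satisfies
$$m_n(a_n)\ge\frac1{nM}e^{-n(1-\alpha)(R-a_n)}.\tag{1}$$

Pass to a further subsequence with $a_n\to a$, and set $E_0=\alpha a+(1-\alpha)R$. Since $m_n(a_n)\le e^{na_n}$, (1) gives $E_0\ge0$. By (1) and Proposition 1, every test obeys
$$\mu_n(T)+e^{na_n}\lambda_n(T)\ge e^{-n(E_0-a)-o(n)}$$
along this subsequence. If the type 2 exponent is at least $E>E_0$, the second term on the left is negligible. Hence $D_e(E)\le E_0-a=\beta(E_0-R)$. Letting $E\downarrow E_0$ shows that every $R_0$ in Definition 2 is at most $R$. ∎

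## 4 The Correct Exponent and Problem Formulation

For $E\ge0$ let
$$d_n(E)=-\frac1n\log\max\{1-\mu_n(T):\lambda_n(T)\le e^{-nE}\}.$$
The maximum exists by weak\* compactness. Since a test may be multiplied by $e^{-nx}$,
$$d_n(0)=0,\qquad d_n(E)\le d_n(E+x)\le d_n(E)+x\quad(x\ge0).\tag{2}$$
If $d_n^{\rho,\sigma}$ is the same function for a single pair, Lemma 1 gives
$$d_n(E)=\sup_{\rho\in\mathcal A_n,\ \sigma\in\mathcal B_n}d_n^{\rho,\sigma}(E).\tag{3}$$

**Definition 3.** The correct exponent and its lower version are
$$D_e^*(E)=\limsup_{n\to\infty}d_n(E),\qquad \hat D_e^*(E)=\liminf_{n\to\infty}d_n(E).$$

By (2), these are unchanged if the type 2 constraint is imposed only asymptotically, as in Definition 1. Thus $D_e^*$ is the exponent of [1], with randomized tests allowed. Remark 1 below shows that Theorems 1 and 2 also hold for deterministic tests.

**Definition 4** [7]. For $0<\beta<1$, the reverse cutoff rate is the infimum of all $R_0\ge0$ such that $D_e^*(E)\ge\beta(E-R_0)$ for every $E>0$. Equivalently,
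$$R_0^{(r)}(\beta)=\sup_{E\ge0}\{E-D_e^*(E)/\beta\}.\tag{4}$$
Using $\hat D_e^*$ instead defines $\hat R_0^{(r)}(\beta)$, which is at least $R_0^{(r)}(\beta)$.

## 5 Reverse β-Cutoff Rate Between Composite Hypotheses

Lemma 1 supplies a nearly least favorable alternative at each type 2 level, but that alternative depends on the level. The next lemma averages over the levels. Mixtures of alternatives are also used in the proof of the generalized Stein lemma in [15].

**Lemma 2.** *Let $\mathcal A_n=\{\rho\}$ and $0<\beta<\gamma\le1$. Suppose that some $\sigma_0\in\mathcal B_n$ satisfies $\rho(T)\le e^M\sigma_0(T)^\gamma$ for all tests. Then*
$$0\le\frac\beta nD_\alpha(\rho\|\mathcal B_n)-\sup_{E\ge0}\{\beta E-d_n(E)\}\le\frac1n\log\frac{240(M+2)^3}{(\gamma-\beta)^5}.$$

**Proof:** By the definition of $d_n$, the supremum equals $\frac1n\log V$, where
$$V=\sup\{\rho(T)/\lambda_n(T)^\beta:\rho(T)>0\}.$$
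Here $1\le V\le e^M$. The left inequality follows from Lemma 4(a) in Appendix A.

Put $\delta=\gamma-\beta$ and $J=\lfloor M/\delta\rfloor+1$. For $1\le j\le J$, no test has both $\lambda_n(T)\le e^{-j}$ and $\rho(T)\ge2Ve^{-\beta j}$. By Lemma 1 there is $\sigma_j\in\mathcal B_n$ such that
$$\sigma_j(T)\le e^{-j}\ \Longrightarrow\ \rho(T)<2Ve^{-\beta j}.$$
Let $\sigma=(\sigma_0+\dots+\sigma_J)/(J+1)\in\mathcal B_n$. Given a test $T$, put $q=(J+1)\sigma(T)$, so that $\sigma_j(T)\le q$ for all $j$. There are three cases.

- If $q\le e^{-J}$, then $\rho(T)\le e^Mq^\gamma\le q^\beta$.
- If $e^{-j-1}<q\le e^{-j}$ with $1\le j<J$, then $\rho(T)\le2eVq^\beta$.
- If $q>e^{-1}$, then $\rho(T)\le1\le eq^\beta$.

Hence every test satisfies $\rho(T)\le\min\{W\sigma(T)^\beta,e^L\sigma(T)^\gamma\}$, with $W=2e(J+1)V$ and $L=M+\log(J+1)$. Note that $J+1\le(M+2)/\delta$ and $L+3\le2(M+2)/\delta$. Lemma 4(b) now gives
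$$e^{\beta D_\alpha(\rho\|\sigma)}\le4eW(L+3)^2\delta^{-2}\le32e^2(M+2)^3\delta^{-5}V,$$
and $32e^2<240$. ∎

For a simple null hypothesis $\{\rho_n\}$, define
$$\beta_{\max}=\sup\Big\{\gamma\in(0,1):\limsup_{n\to\infty}\frac1nD_{1/(1-\gamma)}(\rho_n\|\mathcal B_n)<\infty\Big\},$$
with $\beta_{\max}=0$ if the set is empty.

**Theorem 2 (Reverse β-cutoff rate formula).** *Let $\mathcal A_n=\{\rho_n\}$, let $\mathcal B_n$ be arbitrary, and let $0<\beta<\beta_{\max}$.*

*(a) We have*
$$\hat R_0^{(r)}(\beta)=\limsup_{n\to\infty}\frac1nD_\alpha(\rho_n\|\mathcal B_n).$$

*(b) If $\frac1nD_s(\rho_n\|\mathcal B_n)$ converges for every $s$ in a set of orders having $\alpha$ as an accumulation point, then it converges at $s=\alpha$, and*
$$R_0^{(r)}(\beta)=\hat R_0^{(r)}(\beta)=\lim_{n\to\infty}\frac1nD_\alpha(\rho_n\|\mathcal B_n).$$

**Proof:** Choose $\beta<\beta'<\gamma<1$ and $\kappa<\infty$ such that $D_{1/(1-\gamma)}(\rho_n\|\mathcal B_n)<n\kappa$ for large $n$. By Lemma 4(a), the hypothesis of Lemma 2 holds with $M=n\gamma\kappa$. It also gives $d_n(E)\ge\gamma(E-\kappa)$. So for $0<b\le\beta'$, the quantity $bE-d_n(E)$ is negative beyond $\bar E=\gamma\kappa/(\gamma-\beta')$. By Lemma 2,
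$$\frac bnD_{1/(1-b)}(\rho_n\|\mathcal B_n)=F_n(b)+O\Big(\frac{\log n}n\Big),\qquad F_n(b)=\max_{0\le E\le\bar E}\{bE-d_n(E)\}.\tag{5}$$

*1. Forward part of (a).* For every $E\ge0$ and large $n$ we have $\beta E-d_n(E)\le F_n(\beta)$. Thus $\beta\hat R_0^{(r)}(\beta)\le\limsup_nF_n(\beta)$.

*2. Converse part of (a).* Take a subsequence along which $F_n(\beta)$ tends to its upper limit and the maximizers converge to some $E^*$. By (2), $\beta E^*-d_n(E^*)$ has the same limit along it. Hence $\beta E^*-\hat D_e^*(E^*)\ge\limsup_nF_n(\beta)$. With (5), this proves (a).

*3. Proof of (b).* We must find one rate $E^*$ that is asymptotically optimal along the whole sequence. By assumption and (5), there are slopes $b_k\to\beta$, all strictly on one side of $\beta$, for which $F_n(b_k)$ converges.

By (2) and the Arzelà–Ascoli theorem, $\{d_n\}$ is relatively compact in $C[0,\bar E]$. For a limit point $d$, put $F_d(b)=\max_{0\le E\le\bar E}\{bE-d(E)\}$. The numbers $F_d(b_k)$ do not depend on $d$. By continuity, neither does $F=F_d(\beta)$.

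Suppose $b_k>\beta$. Let $E^*$ be the largest maximizer for $F_d(\beta)$, and let $E_k$ be a maximizer for $F_d(b_k)$. Then
$$E^*\le\frac{F_d(b_k)-F}{b_k-\beta}\le E_k.$$
Every limit point of $\{E_k\}$ is a maximizer for $F_d(\beta)$, so the quotients converge to $E^*$. If $b_k<\beta$, the inequalities are reversed and we take $E^*$ to be the smallest maximizer.

In either case $E^*$ does not depend on $d$, and $\beta E^*-d(E^*)=F$ for every limit point $d$. Therefore $\beta E^*-d_n(E^*)$ and $F_n(\beta)$ both converge to $F$. By (4) and (a), $\beta R_0^{(r)}(\beta)\ge F=\beta\hat R_0^{(r)}(\beta)$, which proves (b). ∎

**Remark 1 (Deterministic tests).** Theorems 1 and 2 remain true if only acceptance regions, or projections, are allowed. For Theorem 1, replace $T$ by $\{T>1/2\}$, which at most doubles both errors.

For Theorem 2, let $T_n$ attain $d_n(E^*)$, and let $r^*$ be the limit of $d_n(E^*)$ along the sequence used in the proof. Put $\Pi_j=\{T_n>e^{-j}\}$. Then
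$$\Pi_j\le e^jT_n,\qquad T_n\le e^{-n^2}I+\sum_{j=1}^{n^2}e^{1-j}\Pi_j.$$
So some $j=j_n$ has $\rho_n(\Pi_j)\ge e^{j-nr^*-o(n)}$ and $\lambda_n(\Pi_j)\le e^{j-nE^*}$. Also $\rho_n(\Pi_j)\le e^{nF_n(\beta)}\lambda_n(\Pi_j)^\beta$, and $F_n(\beta)\to\beta E^*-r^*$. Together these force $j_n=o(n)$, so $\Pi_{j_n}$ achieves the exponents $(E^*,r^*)$.

**Corollary 1.** *Suppose that, for a constant $C$ and all $m,n$,*
$$\rho_{m+n}\le C\rho_m\otimes\rho_n,\qquad\mathcal B_m\otimes\mathcal B_n\subseteq\mathcal B_{m+n},$$
*and that $\rho_1\le C\sigma$ for some $\sigma\in\mathcal B_1$. Then $R_0^{(r)}(\beta)=\lim_n\frac1nD_\alpha(\rho_n\|\mathcal B_n)$ for all $0<\beta<1$.*

**Proof:** If $\rho\le C\rho'$, then $\rho^{1/2}=\sqrt C\,\rho'^{1/2}u$ for a contraction $u$ [9]. Hence $D_\alpha(\rho\|\sigma)\le D_\alpha(\rho'\|\sigma)+\beta^{-1}\log C$. Taking tensor products in the definition of $D_\alpha$ shows that $D_\alpha(\rho_n\|\mathcal B_n)+\beta^{-1}\log C$ is finite and subadditive in $n$. By Fekete's lemma the divergence rate exists and is finite for all $\alpha>1$. Theorem 2(b) applies. ∎

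The corollary covers a finite-dimensional i.i.d. state tested against any family satisfying the Brandão–Plenio axioms [6]. Taking the separable states shows that the regularized sandwiched Rényi relative entropy of entanglement is a cutoff rate at every order $\alpha>1$.

We now remove the remaining assumptions. For $K\ge0$, define
$$D_\alpha^K(\mathcal A_n\|\mathcal B_n)=\inf_{\rho\in\mathcal A_n,\ \sigma\in\mathcal B_n}D_\alpha\Big(\rho\,\Big\|\,\frac{\sigma+e^{-nK}\rho}{1+e^{-nK}}\Big).$$
Let $\underline D{}_\alpha^K$ and $\overline D{}_\alpha^K$ be the lower and upper limits of $\frac1nD_\alpha^K(\mathcal A_n\|\mathcal B_n)$. Mixing the first argument into the second is the idea behind skew divergences [2]. Here it caps the likelihood ratio at about $e^{nK}$.

**Lemma 3.** *Let $\mathcal A_n=\{\rho\}$, and replace each $\sigma\in\mathcal B_n$ by the mixture above. This changes $d_n(E)$ to $\max\{d_n(E),E-K\}$, up to an error of at most $\frac1n\log2$. For $0<\beta<1$,*
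$$\frac\beta nD_\alpha^K(\rho\|\mathcal B_n)=\max_{E\ge0}\big\{\beta E-\max\{d_n(E),E-K\}\big\}+O\Big(\frac{\log n}n\Big),$$
*where the implied constant depends only on $\beta$ and $K$.*

**Proof:** The new type 2 error is within a factor 2 of $\max\{\lambda_n(T),e^{-nK}\rho(T)\}$. If this maximum is constrained to be at most $e^{-nE}$, scaling an optimal test shows that the largest value of $\rho(T)$ is $\min\{e^{-nd_n(E)},e^{-n(E-K)}\}$. Halving a test absorbs the factor 2. The second claim follows from Lemma 2 with $\gamma=1$ and $M=nK+\log2$. ∎

**Theorem 3 (General formula).** *For arbitrary hypotheses $\mathcal A_n$ and $\mathcal B_n$, put*
$$H(K)=\sup_{s>1}\,(s-1)\big(K-\underline D{}_s^K\big).$$

*(a) For all $E\ge0$ and $0<\beta<1$,*
$$D_e^*(E)=\inf_{K\ge0}\max\{H(K),E-K\},\qquad R_0^{(r)}(\beta)=\sup_{K\ge0}\Big\{K-\frac{1-\beta}\beta H(K)\Big\}.$$
*The same formulas give $\hat D_e^*$ and $\hat R_0^{(r)}$ when $\overline D{}_s^K$ replaces $\underline D{}_s^K$.*

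*(b) If the null hypothesis is simple, then for all $0<\beta<1$,*
$$\hat R_0^{(r)}(\beta)=\lim_{K\to\infty}\overline D{}_\alpha^K.$$
*This also equals $R_0^{(r)}(\beta)$ if, for arbitrarily large $K$, we have $\underline D{}_s^K=\overline D{}_s^K$ on a set of orders accumulating at $\alpha$.*

**Proof:**

*(a)* Fix $K\ge0$ and $s>1$. Apply Lemma 3 to each pair $(\rho,\sigma)$, with slope $(s-1)/s$ and $E=K+x$. The error is uniform over pairs, so
$$(s-1)\Big(K-\frac1nD_s^K(\mathcal A_n\|\mathcal B_n)\Big)=G_n(K,s)+o(1),$$
where
$$G_n(K,s)=\sup_{\rho,\sigma}\ \min_{x\ge-K}\big\{x+s\,[d_n^{\rho,\sigma}(K+x)-x]^+\big\}\ge0.$$
Thus $H(K)=\sup_s\limsup_nG_n(K,s)$. We claim that for $r\ge0$,
$$d_n(K+r)\le r\ \Longrightarrow\ G_n(K,s)\le r\ \Longrightarrow\ d_n(K+r)\le r+\frac r{s-1}.\tag{6}$$

For the first implication, use (3) and take $x=r$. For the second, fix a pair and a minimizer $x$, and put $y=[d_n^{\rho,\sigma}(K+x)-x]^+$. From $x+y\ge0$ and $x+sy\le r$ we get $x\le r$ and $y\le r/(s-1)$. By (2),
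$$d_n^{\rho,\sigma}(K+r)\le d_n^{\rho,\sigma}(K+x)+r-x\le r+y.$$
Now (3) completes the proof of (6).

Let $r>\max\{H(K),E-K\}$. By (6), $D_e^*(E)\le D_e^*(K+r)\le r+r/(s-1)$ for every $s>1$. Hence $D_e^*(E)\le r$.

Conversely, let $r>D_e^*(E)$. If $r\le E$, then (6) with $K=E-r$ gives $\max\{H(K),E-K\}\le r$. If $r>E$, take $K=0$; here $H(0)=0$ by (6), because $d_n(0)=0$. This proves the formula for $D_e^*$.

Insert it into (4) and exchange the two suprema. When $H(K)<\infty$, the maximum over $E$ is attained at $E=K+H(K)$, which gives the formula for $R_0^{(r)}$. Since (6) holds for each $n$, the same argument applies to lower limits.

*(b)* The contaminated problem has $\beta_{\max}=1$. By Theorem 2(a) and Lemma 3,
$$\overline D{}_\alpha^K=\sup_{E\ge0}\big\{E-\beta^{-1}\max\{\hat D_e^*(E),E-K\}\big\}.$$
The expression in braces is nondecreasing in $K$ and equals $E-\hat D_e^*(E)/\beta$ once $K\ge E$. So the right side increases to $\hat R_0^{(r)}(\beta)$. Under the extra assumption, Theorem 2(b) gives the same identity with $D_e^*$ for arbitrarily large $K$. ∎

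**Remark 2.** The first formula in (a) has the same shape as the information spectrum formula of [26] for simple hypotheses. In Theorem 3 the spectrum is replaced by Rényi divergence rates, and both hypotheses may be composite.

## 6 Examples for the Reverse β-Cutoff Rate

The first two examples use the binary distributions
$$Q=(1/4,3/4),\qquad P_1=(0,1),\qquad P_2=(1/2,1/2).$$
Both $D_2(P_1\|Q)$ and $D_2(P_2\|Q)$ equal $c=\log(4/3)$. For $P_i^n$ against $Q^n$, it is known [7], [24] that $d_n(E)$ converges to
$$g_i(E)=\sup_{0<b<1}\{bE-\psi_i(b)\},\qquad\psi_i(b)=bD_{1/(1-b)}(P_i\|Q).$$
The functions $\psi_i$ are smooth and convex, with $\psi_1'(1/2)=c$ and $\psi_2'(1/2)=\frac12\log3$. Hence both $g_i$ lie above the line $\ell(E)=(E-c)/2$. The function $g_1$ touches it only at $c\approx0.288$, and $g_2$ only at $\frac12\log3\approx0.549$.

**Example 1** *A nonconvex correct exponent:* Let $\rho_n=P_1^n\times P_2^n$, and let $\mathcal B_n$ consist of all joint distributions whose two marginals are $Q^n$. These sets are compact and convex, contain an i.i.d. distribution of full support, and are closed under products, permutations and discarding samples. So the axioms of [6] hold. We show that
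$$D_e^*=\hat D_e^*=\min(g_1,g_2).$$

Testing a single component gives the upper bound. For the lower bound, let $L_i=P_i^n/Q^n$, evaluated on the $i$th component. The measure $\rho_n/\max(L_1,L_2)$ has both marginals at most $Q^n$. Adding a suitable multiple of the product of the two marginal deficits completes it to some $\sigma\in\mathcal B_n$.

Let $0<r<\min_ig_i(E)$. For large $n$ we have $P_i^n\{L_i>e^{n(E-r)}\}<e^{-nr}$. Otherwise a multiple of the indicator of this event would be a test with $P_i^n(T)=e^{-nr}$ and $Q^n(T)\le e^{-nE}$, contradicting $r<g_i(E)$. Therefore $\lambda_n(T)\le e^{-nE}$ implies
$$\rho_n(T)\le e^{n(E-r)}\sigma(T)+2e^{-nr}\le3e^{-nr},$$
which proves the lower bound.

The exponent touches $\ell$ at two points and lies strictly above it in between, so it is not convex. It therefore differs from the regularized Hoeffding anti-divergence
$$\sup_{0<b<1}b\Big(E-\lim_{n\to\infty}\tfrac1nD_{1/(1-b)}(\rho_n\|\mathcal B_n)\Big),$$
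which is convex in $E$. Thus the equality in [10] does require some additional assumption, even for classical i.i.d. null hypotheses. The cutoff rate formula of Corollary 1 still holds here.

**Example 2** *Composite or oscillating null hypotheses:* Test the convex hull $\mathcal A_n$ of $\{P_1^n,P_2^n\}$ against $Q^n$. Averaging two optimal tests gives $D_e^*=\hat D_e^*=\max(g_1,g_2)$. The difference $\max(g_1,g_2)-\ell$ is continuous and positive on $[0,\infty)$ and tends to infinity. So both reverse cutoff rates at $\beta=1/2$ are strictly less than $c$. However, $\frac1nD_2(\mathcal A_n\|Q^n)\to c$, because every mixture dominates $\frac12P_1^n$ or $\frac12P_2^n$. Theorem 2 therefore does not extend to composite null hypotheses.

The same $D_e^*$ arises for the simple null hypothesis that equals $P_1^n$ for odd $n$ and $P_2^n$ for even $n$. In that case $\frac1nD_2=c$ for all $n$. So convergence at the single order $\alpha$ is not enough in Theorem 2(b).

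**Example 3** *A spectrum with no limit:* Let $r_n$ alternate between $1/2$ and $2/3$. On $\{0,1,2\}$, let $\rho_n$ give the letters 1 and 2 the masses $e^{-n}$ and $e^{-nr_n}$. Let $\sigma_n$ give them $e^{-4n}$ and $e^{-n(r_n+1)}$.

The exponent of $\sigma_n\{\rho_n\ge e^n\sigma_n\}$ oscillates, so the spectrum of [1] has no limit. Yet $\frac1nD_\alpha(\rho_n\|\sigma_n)\to[3-1/(\alpha-1)]^+$ for every $\alpha>1$. Theorem 2(b) gives $R_0^{(r)}(\beta)=[4-1/\beta]^+$.

**Example 4** *Beyond $\beta_{\max}$:* On $\{0,1\}$ let $\rho_n(1)=e^{-n^2}$ and $\sigma_n(1)=e^{-2n^2}$. The divergence rate is infinite for $\alpha>2$, and $\beta_{\max}=1/2$. On the other hand,
$$1\le e^{(\alpha-1)D_\alpha^K(\rho_n\|\sigma_n)}\le1+e^{-n^2}(2e^{nK})^{\alpha-1}.$$
By Theorem 3(b), $R_0^{(r)}(\beta)=0$ for all $0<\beta<1$. The contamination in Theorem 3 cannot be omitted.

## 7 Cutoff Rates for Channels with Memory

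Let $W_n$ be arbitrary classical channels with finite input and output alphabets $\mathcal X_n$ and $\mathcal Y_n$, where $\log|\mathcal Y_n|=O(n)$. Let $\varepsilon_n(R)$ be the least average error probability with $\lceil e^{nR}\rceil$ messages. Define the forward and reverse cutoff rates as in Definitions 2 and 4, using respectively the exponents
$$\liminf_{n\to\infty}-\tfrac1n\log\varepsilon_n(R),\qquad\liminf_{n\to\infty}-\tfrac1n\log(1-\varepsilon_n(R)).$$
The Rényi capacity is $C_\alpha(W)=\max_P\min_QD_\alpha(P\times W\|P\times Q)$, where $P\times W$ is the joint distribution of input and output.

**Theorem 4 (Channel coding β-cutoff rates).**

*(a) For $0<\beta<1$, the reverse cutoff rate is $\limsup_n\frac1nC_\alpha(W_n)$.*

*(b) For $-1\le\beta<0$, the forward cutoff rate lies between $\underline C=\liminf_n\frac1nC_\alpha(W_n)$ and $2\underline C$. For each such $\beta$, both bounds are attained by channels with $\underline C>0$.*

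**Proof:** We use the standard conversion of a code into a test (cf. [28]). Take a code with $m$ messages, error probability $\varepsilon$ and codeword distribution $P$. Let $T(x,y)$ be the probability that $y$ is decoded to a message drawn uniformly from those with codeword $x$. Then
$$(P\times W_n)(T)=1-\varepsilon,\qquad(P\times Q)(T)\le1/m\quad\text{for all }Q.\tag{7}$$

*(a)* Conversely, suppose that $P$ and $T$ satisfy the inequality in (7). Draw the codewords independently from $P$. On receiving $y$, list each message independently with probability $T(x,y)$, where $x$ is its codeword, and guess uniformly from the list. Given the transmitted codeword and $y$, the number of wrong messages listed has mean at most 1. By Jensen's inequality, the success probability is at least $\frac12(P\times W_n)(T)$. (See [4] for a sharper rounding result.)

Let $d_n^P$ be the function of Section 4 for $P\times W_n$ against all $P\times Q$. We have shown that
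$$-\tfrac1n\log(1-\varepsilon_n(R))=\inf_Pd_n^P(R)+o(1).$$
Taking $Q$ uniform, Lemma 2 applies to every $P$ with $\gamma=1$ and $M=\log|\mathcal Y_n|$. Hence
$$\sup_{R\ge0}\{\beta R-\inf_Pd_n^P(R)\}=\frac\beta nC_\alpha(W_n)+o(1).$$
The function $\inf_Pd_n^P$ satisfies (2) and is at least $R-\frac1n\log|\mathcal Y_n|$. Steps 1 and 2 in the proof of Theorem 2 now give (a).

*(b)* Gallager's bound [11], written with the Rényi capacity as in [7], is $\varepsilon_n(R)\le e^{|\beta|(nR-C_\alpha(W_n))}$. It gives the lower bound, which the noiseless binary channel attains.

By (7) and Hölder's inequality,
$$e^{-(1-\alpha)C_\alpha(W_n)}\le m^{\alpha-1}+\varepsilon^\alpha.$$
Let $R_0>0$ satisfy the condition of Definition 2, and take optimal codes of rate $R_0/2$. Since $\alpha|\beta|=1-\alpha$, both terms on the right are at most $e^{-n(1-\alpha)R_0/2+o(n)}$. Thus $R_0\le2\underline C$.

For equality, let $N=2^n$. Let the input $x\in\{1,\dots,N\}$ be erased with probability $(x/N)^{|\beta|}$ and received intact otherwise. Using the first $m$ inputs gives error at most $(m/N)^{|\beta|}$, so the forward cutoff rate is at least $\log2$. Let $Q$ put mass $1/2$ on the erasure and spread the rest uniformly over $\{x\le\sqrt N\}$. For large $n$ and every $x$,
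$$\sum_yW_n(y|x)^\alpha Q(y)^{1-\alpha}\ge\tfrac12N^{-(1-\alpha)/2}.$$
Indeed, keep the term $y=x$ when $x\le\sqrt N$, and the erasure term otherwise. Hence $\underline C\le\frac12\log2$, and the upper bound is attained. ∎

## 8 Conclusions

The forward cutoff rate formula holds for arbitrary composite hypotheses, classical or quantum. For a simple null hypothesis and $\beta<\beta_{\max}$, the reverse formula holds against any alternative as soon as the divergence rate exists near the relevant order. In all cases, contaminated divergence rates determine both the correct exponent and the reverse cutoff rate of randomized tests.

For finite-alphabet channels with memory, the reverse cutoff rate is the lim sup Rényi capacity rate. For $-1\le\beta<0$, the forward cutoff rate can exceed the lim inf Rényi capacity rate by a factor of two, and no more. We have not found an exact formula for it.

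## Appendix A: Tests and the Divergence of a Pair of States

Part (a) below is the usual strong converse bound [24]. Part (b) adapts the standard telescoping argument of real interpolation [5], with an operator splitting of the kind used in [8]. Asymptotic comparisons between tests and the sandwiched divergence, for tensor powers, appear in [17]. We include a proof because the constants must not depend on the states or the dimension.

**Lemma 4.** *Let $\rho,\sigma$ be states and let $0<\beta<\gamma\le1$.*

*(a) If $D_\alpha(\rho\|\sigma)<\infty$, every test satisfies $\rho(T)\le e^{\beta D_\alpha(\rho\|\sigma)}\sigma(T)^\beta$.*

*(b) If every test satisfies $\rho(T)\le\min\{W\sigma(T)^\beta,e^L\sigma(T)^\gamma\}$, then*
$$e^{\beta D_\alpha(\rho\|\sigma)}\le4eW(L+3)^2(\gamma-\beta)^{-2}.$$

**Proof:** For a contraction $u$ and $0<\theta<1$, Hansen's inequality [13] states that $u^*\sigma^\theta u\le(u^*\sigma u)^\theta$. Hence $\operatorname{Tr}(u^*\sigma^\theta u)^{1/\theta}\le\operatorname{Tr}u^*\sigma u$. By homogeneity, every bounded $u$ satisfies
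$$\|\sigma^{\theta/2}u\|_{2/\theta}\le\|\sigma^{1/2}u\|_2^\theta\,\|u\|_\infty^{1-\theta}.\tag{8}$$

*(a)* If $\rho^{1/2}=\sigma^{\beta/2}z$, then Hölder's inequality and (8) give
$$\rho(T)^{1/2}=\|T^{1/2}\sigma^{\beta/2}z\|_2\le\|\sigma^{\beta/2}T^{1/2}\|_{2/\beta}\|z\|_{2\alpha}\le\sigma(T)^{\beta/2}\|z\|_{2\alpha}.$$

*(b)* Taking $T=I$ shows that $W\ge1$ and $L\ge0$. Put $\delta=\gamma-\beta$, $f(x)=\min\{Wx^\beta,e^Lx^\gamma\}$ and $p_j=f(e^{-j})$ for $j\ge0$. Since $f$ is nondecreasing and $f(x)/x$ is nonincreasing, $f(x)\le p_j+e^jp_jx$ for all $x\ge0$. So the positive part $\Delta_j=(\rho-e^jp_j\sigma)_+$ satisfies
$$\operatorname{Tr}\Delta_j=\max_T\{\rho(T)-e^jp_j\sigma(T)\}\le p_j,\qquad\rho\le e^jp_j\sigma+\Delta_j.$$

Douglas's lemma [9] states that $XX^*\le YY^*$ implies $X=YZ$ for a contraction $Z$. (For densities it is applied pointwise.) Use it with $X=\rho^{1/2}$ and the row $Y=\big((e^jp_j\sigma)^{1/2},\ \Delta_j^{1/2}\big)$. This gives
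$$\rho^{1/2}=\sigma^{1/2}u_j+y_j,\qquad\|u_j\|_\infty^2\le e^jp_j,\qquad\|y_j\|_2^2\le p_j.$$
Since $p_0\ge1$, we may take $u_0=0$ and $y_0=\rho^{1/2}$.

Let $v_j=u_{j+1}-u_j$. Because $p_{j+1}\le p_j$,
$$\|v_j\|_\infty^2\le4e^{j+1}p_j,\qquad\|\sigma^{1/2}v_j\|_2^2=\|y_j-y_{j+1}\|_2^2\le4p_j.$$
By (8) with $\theta=1-\beta$,
$$\|\sigma^{(1-\beta)/2}v_j\|_{2\alpha}^2\le4e^{\beta(j+1)}p_j\le4eW\min\{1,e^{L-\delta j}\}.$$
Comparison with an integral gives
$$\sum_{j\ge0}\min\{1,e^{(L-\delta j)/2}\}\le1+\frac{L+2}\delta\le\frac{L+3}\delta.$$
Thus $z=\sum_{j\ge0}\sigma^{(1-\beta)/2}v_j$ converges in $\|\cdot\|_{2\alpha}$, and $\|z\|_{2\alpha}^2\le4eW(L+3)^2\delta^{-2}$. Finally $\|y_j\|_2\to0$, so $\sigma^{\beta/2}z=\lim_j\sigma^{1/2}u_j=\rho^{1/2}$. ∎

## References

[1] F. Alajaji, P.-N. Chen and Z. Rached, "Csiszár's cutoff rates for the general hypothesis testing problem," *IEEE Trans. Inform. Theory*, vol. 50, 2004.

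[2] K. M. R. Audenaert, "Quantum skew divergence," *J. Math. Phys.*, vol. 55, 2014.

[3] K. M. R. Audenaert et al., "Discriminating states: the quantum Chernoff bound," *Phys. Rev. Lett.*, vol. 98, 2007.

[4] S. Barman and O. Fawzi, "Algorithmic aspects of optimal channel coding," *IEEE Trans. Inform. Theory*, vol. 64, 2018.

[5] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*, Springer, 1976.

[6] F. G. S. L. Brandão and M. B. Plenio, "A generalization of quantum Stein's lemma," *Comm. Math. Phys.*, vol. 295, 2010.

[7] I. Csiszár, "Generalized cutoff rates and Rényi's information measures," *IEEE Trans. Inform. Theory*, vol. 41, 1995.

[8] N. Datta and R. Renner, "Smooth entropies and the quantum information spectrum," *IEEE Trans. Inform. Theory*, vol. 55, 2009.

[9] R. G. Douglas, "On majorization, factorization, and range inclusion of operators on Hilbert space," *Proc. Amer. Math. Soc.*, vol. 17, 1966.

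[10] K. Fang and M. Hayashi, "Error exponents of quantum state discrimination with composite correlated hypotheses," arXiv:2508.12901.

[11] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inform. Theory*, vol. 11, 1965.

[12] T. S. Han, "Hypothesis testing with the general source," *IEEE Trans. Inform. Theory*, vol. 46, 2000.

[13] F. Hansen, "An operator inequality," *Math. Ann.*, vol. 246, 1980.

[14] M. Hayashi and M. Tomamichel, "Correlation detection and an operational interpretation of the Rényi mutual information," arXiv:1408.6894.

[15] M. Hayashi and H. Yamasaki, "Generalized quantum Stein's lemma and second law of quantum resource theories," arXiv:2408.02722.

[16] F. Hiai and M. Mosonyi, "Quantum Rényi divergences and the strong converse exponent of state discrimination in operator algebras," arXiv:2110.07320.

[17] F. Hiai, M. Mosonyi and M. Tomamichel, "Hockey stick f-divergences," arXiv:2607.08760.

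[18] V. Jakšić, Y. Ogata, C.-A. Pillet and R. Seiringer, "Quantum hypothesis testing and non-equilibrium statistical mechanics," *Rev. Math. Phys.*, vol. 24, 2012.

[19] M. Junge and N. LaRacuente, "Strong converse rate for asymptotic hypothesis testing in type III," arXiv:2507.07989.

[20] L. Lami, "A solution of the generalised quantum Stein's lemma," arXiv:2408.06410.

[21] Z. Lin, K. Li and K. Fang, "Finite-blocklength and exponential analyses for universal entanglement and coherence distillation under various free operations," arXiv:2601.10190.

[22] M. Mosonyi, "The strong converse exponent of discriminating infinite-dimensional quantum states," arXiv:2107.08036.

[23] M. Mosonyi and F. Hiai, "On the quantum Rényi relative entropies and related capacity formulas," arXiv:0912.1286.

[24] M. Mosonyi and T. Ogawa, "Quantum hypothesis testing and the operational interpretation of the quantum Rényi relative entropies," arXiv:1309.3228.

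[25] M. Mosonyi and T. Ogawa, "Two approaches to obtain the strong converse exponent of quantum hypothesis testing for general sequences of quantum states," arXiv:1407.3567.

[26] H. Nagaoka and M. Hayashi, "An information-spectrum approach to classical and quantum hypothesis testing for simple hypotheses," arXiv:quant-ph/0206185.

[27] M. Nussbaum and A. Szkoła, "The Chernoff lower bound for symmetric quantum hypothesis testing," *Ann. Statist.*, vol. 37, 2009.

[28] Y. Polyanskiy and S. Verdú, "Arimoto channel coding converse and Rényi divergence," *Proc. 48th Allerton Conf.*, 2010.
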